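\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Dopt}{D_{\rm opt}}
\newcommand{\Dlin}{D_{\rm lin}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Joint Source-Channel Coding with Known Interference Below the Design SNR: A Cliff and a Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is sent over a bandwidth-matched Gaussian channel whose Gaussian interference is known to the transmitter. The correlation between source and interference is assumed to lie below an explicit threshold, and may be zero. We ask what a good code can deliver when the channel is noisier than it was designed for. For every sequence of codes that is optimal at the design signal-to-noise ratio (SNR), we prove that the least distortion at each lower SNR converges to that of a scalar linear estimator. With independent interference this is the source variance, so the cliff effect is total and no code avoids it.

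We then let the design distortion exceed its optimum by a factor $1+\eps$. With independent interference, the largest resulting reduction of distortion on the noisier channel is $\eps^{\min\{\theta,1\}+o(1)}$, with $\theta$ in closed form. This holds whenever the actual noise variance exceeds an explicit level, which tends to twice the design variance at high SNR. For a smaller mismatch we obtain power-law bounds with different exponents. Hybrid digital-analog schemes built from single-letter Gaussian auxiliaries gain only $O(\eps)$, and are therefore strictly suboptimal at every noise variance between the design value and the critical value at which $\theta=1$. The converse holds at every block length and uses a reversible resampling chain. The scheme that meets it uses polynomials of degree proportional to $\log(1/\eps)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
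\section{Introduction and Problem Statement}\label{sec:intro}
Let the source $V$ and the interference $S$ be vectors of length $n$ whose letters form i.i.d.\ zero-mean Gaussian pairs, with variances $1$ and $Q>0$ and correlation coefficient $\rho\in(-1,1)$. An encoder, which may randomize, maps $(V,S)$ to an input $X\in\mathbb{R}^n$. For random vectors we write
\[
\langle A,B\rangle=\frac1n\sum_{i=1}^n\E[A_iB_i],\qquad \|A\|^2=\langle A,A\rangle ,
\]
so that the power constraint reads $\|X\|^2\le P$. When the noise variance is $t$, the receiver observes
\begin{equation}
Y_t=X+S+Z_t,\qquad Z_t\sim\mathcal N(0,tI),
\end{equation}
where $Z_t$ is independent of $(V,S,X)$. The receiver knows $t$, so the distortion of the encoder is
\begin{equation}
D(t)=\|V-\E[V|Y_t]\|^2 .
\end{equation}
The encoder is designed for $t=N$. Our subject is its distortion at an actual variance $N_a>N$. Equivalently, we study the corner of a two-receiver broadcast problem at which the strong receiver is nearly optimal.

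Without interference, uncoded transmission is optimal for all $t$ at once \cite{Goblick}. With interference, the known optimal schemes use dirty paper coding (DPC) \cite{Costa} or its hybrid digital-analog (HDA) versions \cite{WNC,KZ}. Huang and Narayanan \cite{HN} adapted these schemes to $\rho\neq0$. They remarked that on a worse channel their receivers fail to decode and fall back on a linear estimate, which is worthless when $\rho=0$. We show that this behavior is forced on every optimal code, and we determine the rate at which it can be traded against optimality.

Huang and Narayanan proved that every encoder satisfies
\begin{equation}\label{eq:Dopt}
D(N)\ge \Dopt:=\frac{(1-\rho^2)N}{P+N}.
\end{equation}
Throughout the paper we assume that
\begin{equation}\label{eq:A}
x_0^2<P,\qquad\text{where } x_0=\frac{\rho(P+N)}{\sqrt{Q(1-\rho^2)}}.
\end{equation}
This holds if $\rho=0$, and it holds for any given $\rho$ if the interference is strong enough. We will see that \eqref{eq:Dopt} is then tight. Put
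\begin{equation}
\sigma_t^2=P+Q+t,\qquad \Dlin(t)=1-\frac{\rho^2\sigma_N^4}{Q\sigma_t^2}.
\end{equation}
For $0<\eps\le1$, call an encoder \emph{$\eps$-optimal} if it meets the power constraint and $D(N)\le(1+\eps)\Dopt$. Define
\begin{equation}
\Delta(\eps)=\Dlin(N_a)-\inf D(N_a),
\end{equation}
where the infimum is over all $n$ and all $\eps$-optimal encoders.

The results involve the following quantities. Logarithms are natural. Let
\begin{equation}
\alpha=\frac{P}{P+N},\qquad \sigma_U^2=P+\alpha^2Q,\qquad q=\frac{\alpha^2Q}{\sigma_U^2},
\end{equation}
and let
\begin{equation}\label{eq:theta}
\theta(t)=1-\frac{\log\big(\sigma_N^4/(Q\sigma_t^2)\big)}{\log(1/q)},
\qquad\text{so that}\qquad q^{\theta(t)}=\frac{\alpha^2\sigma_N^4}{\sigma_U^2\sigma_t^2}.
\end{equation}
The function $\theta$ is increasing, $0<\theta(N)<1$, and $\theta$ equals $1$ at the \emph{critical variance}
\begin{equation}
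N_c=N+\frac{(P+N)(P+Q+N)}{Q}.
\end{equation}
Let $m_*$ be the largest odd integer $m\ge3$ such that
\begin{equation}\label{eq:mstar}
(1+2N/\sigma_U^2)^m\le 1/q ,
\end{equation}
and let $m_*=1$ if there is none. Define $N_*\in(N,N_c]$ by $\theta(N_*)=1/m_*$. Since $1/q\ge e^{P/\sigma_U^2}$, we have $m_*\ge3$ whenever $P\ge6N$. Also $N_*/N\to2$ as $N\to0$ with $P$ and $Q$ fixed. Finally, set
\begin{equation}
\underline\theta=\begin{cases}\min\{\theta(N_a),1\},& N_a>N_*,\\[4pt]
\dfrac{\theta(N_a)-\theta(N)}{1-\theta(N)},& N<N_a\le N_*.\end{cases}
\end{equation}
In all statements $P,Q,N,\rho$ and $N_a>N$ are fixed and satisfy \eqref{eq:A}. The positive constants $c$ and $C$ never depend on $n$, on $\eps$ or on the encoder.

\begin{theorem}[Outer bound]\label{thm:outer}
For every $\omega<\underline\theta$ there is a $C$ such that every $\eps$-optimal encoder, of any block length, satisfies
\begin{equation}
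|D(N_a)-\Dlin(N_a)|\le C\big(\eps^{\omega}+|\rho|\sqrt\eps\big).
\end{equation}
If $N_a>N_c$, this also holds with $\omega=1$.
\end{theorem}

Because $\underline\theta>0$, any sequence of encoders with $D(N)\to\Dopt$ has $D(t)\to\Dlin(t)$ for every $t>N$. Its limiting distortion curve therefore jumps at $N$ by
\begin{equation}
\Dlin(N)-\Dopt=\frac{(1-\rho^2)(P-x_0^2)}{P+N}>0 .
\end{equation}

\begin{theorem}[Inner bound]\label{thm:inner}
Assume $x_0^2<\alpha P$, which holds if $\rho=0$. Let
\[
q_\rho=q+\frac{x_0^2}{\sigma_U^2},\qquad \overline\theta=\theta(N_a)\,\frac{\log q}{\log q_\rho}.
\]
If $\overline\theta<1$, then $\Delta(\eps)\ge c\,\eps^{\overline\theta}/\log^2(1/\eps)$ for all small $\eps$.
\end{theorem}

Let $\Delta_G(\eps)$ be the counterpart of $\Delta(\eps)$ for \emph{Gaussian schemes}. These are layered hybrid codes with single-letter jointly Gaussian auxiliaries and time sharing, as defined in Section~\ref{sec:compare}. They include both schemes of \cite{HN}.

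\begin{theorem}[Gaussian schemes]\label{thm:gauss}
For all small $\eps$,
\[
c\big(\eps+|\rho|\sqrt\eps\big)\le\Delta_G(\eps)\le C\big(\eps+|\rho|\sqrt\eps\big).
\]
The lower bound also holds for $\Delta(\eps)$.
\end{theorem}

When $\rho=0$ we have $\overline\theta=\theta(N_a)$, and the three theorems combine as follows.

\begin{corollary}\label{cor}
\begin{enumerate}
\item If $\rho=0$ and $N_a>N_*$, then
\[
\lim_{\eps\to0}\frac{\log\Delta(\eps)}{\log\eps}=\min\{\theta(N_a),1\}.
\]
\item If $\rho=0$, then as $\eps\to0$ the ratio $\Delta(\eps)/\Delta_G(\eps)$ tends to infinity for every $N_a\in(N,N_c)$ and stays bounded for every $N_a>N_c$.
\item Let $\rho\ne0$. If $\underline\theta>1/2$, then $\Delta(\eps)$ is of order $\sqrt\eps$. If $x_0^2<\alpha P$ and $\overline\theta<1/2$, then $\Delta(\eps)/\Delta_G(\eps)\to\infty$.
\end{enumerate}
\end{corollary}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:outer} proves Theorem~\ref{thm:outer}, and Section~\ref{sec:schemes} gives the coding schemes. Section~\ref{sec:compare} bounds the performance of Gaussian schemes and evaluates an example. Section~\ref{sec:concl} concludes.

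%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work on SNR Mismatch with Interference Known at the Transmitter}\label{sec:related}
For independent interference, Wilson \emph{et al.} \cite{WNC} and Kochman and Zamir \cite{KZ} constructed HDA codes that are optimal at the design SNR and improve on better channels. An achievable region for two receivers is given in \cite[Theorem~4]{KZ}. Huang and Narayanan \cite{HN} treated correlated interference, and Chia \emph{et al.} \cite{CSW} strengthened their lower bounds for a known SNR. Concerning mismatch, \cite{WNC,KZ,HN} evaluate particular schemes. We know of no earlier converse showing that the cliff on this channel is unavoidable.

For broadcasting without interference, Reznic \emph{et al.} \cite{RFZ} obtained a tradeoff between two SNRs under bandwidth expansion. Tian \emph{et al.} \cite{TDS} showed that a Gaussian hybrid scheme attains the whole distortion region for a bivariate source. By Corollary~\ref{cor}, the analogous statement fails for a single source once known interference is present. Kochman \emph{et al.} \cite{KOP} ask, in another setting, whether good joint source-channel codes must have a threshold. Roozbehani and Polyanskiy \cite{RP} prove such a statement for systematic linear codes on the erasure channel, and show that nonlinear codes can degrade more gracefully.

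Several of our tools come from elsewhere. That good codes have nearly capacity-achieving outputs is a theme of \cite{SV}. Polyanskiy and Wu \cite{PW} used Talagrand's inequality \cite{Tal} to exploit such closeness in a converse. The positivity and reversibility of the two-block Gibbs sampler are classical \cite{LWK}. Abbe and Zheng \cite{AZ} used Hermite perturbations to improve on Gaussian inputs in network problems, and Fyodorov \cite{Fyo} studied random polynomials as analog encoders. Our inner bounds are instances of hybrid coding \cite{MLK}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Outer Bounds}\label{sec:outer}
The usual route, which bounds $I(V;Y_{N_a})$ and applies the rate-distortion theorem, cannot detect a cliff. Every encoder has $I(V;Y_{N_a})\ge I(V;Y_N)-\frac n2\log(N_a/N)$, so the information has no jump.

We argue differently. For a nearly optimal code, the interference is close to a noisier copy of the channel output. The best estimate of $V$ from $S$ is linear, so the best estimate from $Y_t$ is nearly linear for $t>N_c$. A log-convexity argument then carries this conclusion back to every $t>N$.

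\subsection{Notation and Two Standard Facts}
Fix an $\eps$-optimal encoder. We write $a\lesssim b$ for $a\le Cb$, where $C$ may also depend on the fixed parameters of the statement at hand. The letter $G$ denotes a standard Gaussian vector. For $s\ge0$ let
\[
T^sA=q^{s/2}A+\sqrt{1-q^s}\,G ,
\]
with a fresh independent $G$ at each use. In law, $T^sT^{s'}=T^{s+s'}$.

For $\tau\ge\tau_0:=\theta(N)$, let $R_\tau=Y_t/\sigma_t$, where $\theta(t)=\tau$. By \eqref{eq:theta}, $(V,R_{\tau+s})$ has the law of $(V,T^sR_\tau)$. Define
\begin{equation}
\ell(\tau)=\rho\,q^{(\tau-1)/2},\qquad g(\tau)=\big\|\E[V|R_\tau]-\ell(\tau)R_\tau\big\|^2 .
\end{equation}
Note that $\Dlin(t)=1-\ell(\theta(t))^2$. Our task is to bound $g$.

We write $A\approx A'$ if the two laws have a coupling with $\|A-A'\|\lesssim\sqrt\eps$, and use the same notation for pairs of vectors. We write $A\approx_VA'$ if the laws of $(V,A)$ and $(V,A')$ have such a coupling in which $V$ is common. Both relations are preserved by $T^s$. By the gluing lemma, both may be chained a bounded number of times. For gluing and for the measurable choice of optimal couplings, see \cite{Vil}.

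Talagrand's inequality \cite{Tal} states that $W_2^2(\mu,\gamma)\le2\sigma^2\KL(\mu\|\gamma)$ for $\gamma=\mathcal N(a,\sigma^2I)$ and every law $\mu$ on $\mathbb R^n$. Here $W_2$ is the quadratic Wasserstein distance and $\KL$ is relative entropy. We need the following two facts.

\emph{(F1)} Let $|r|<1$. Suppose the law of $(A,A')$ has relative entropy $\lesssim n\eps$ with respect to a law under which $A'$ given $A$ is $\mathcal N(rA,(1-r^2)I)$. Then, conditionally on $A$, one can couple $A'$ with a $G$ independent of $A$ so that
\[
\|A'-rA-\sqrt{1-r^2}\,G\|\lesssim\sqrt\eps .
\]
In particular $\|\E[A'|A]-rA\|\lesssim\sqrt\eps$. This follows from the chain rule and Talagrand's inequality.

\emph{(F2)} Let $s,s'>0$. If $(A,A')\approx(B,B')$, then the law of $(T^sA,T^{s'}A')$ has relative entropy $\lesssim n\eps$ with respect to that of $(T^sB,T^{s'}B')$. If $A\approx_VB$, the same holds for $(V,T^sA)$ and $(V,T^sB)$. To see this, condition on the coupling, and use the joint convexity of $\KL$ together with $\KL(\mathcal N(a,\sigma^2I)\|\mathcal N(b,\sigma^2I))=|a-b|^2/(2\sigma^2)$.

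\subsection{The Interference Imitates a Noisier Output}
Let $U=X+\alpha S$. This vector is defined for every encoder, whether or not it uses DPC. Define $\tau_1$ by $q^{-\tau_1}=1+N/\sigma_U^2$.

\begin{lemma}\label{lem:stab}
We have $\tau_1\ge\tau_0$, and
\[
\text{(a) } R_{\tau_0}\approx G,\qquad
\text{(b) } S/\sqrt Q\approx_VR_1,\qquad
\text{(c) } T^{\tau_1}(U/\sigma_U)\approx_VR_{\tau_1}.
\]
\end{lemma}
\begin{IEEEproof}
Write $Y=Y_N$. Let $p^*$ be the density of $(S,Y)$ under which $S\sim\mathcal N(0,QI)$ and $Y-S\sim\mathcal N(0,(P+N)I)$ are independent. Under $p^*$ we have $Y\sim\mathcal N(0,\sigma_N^2I)$, and $S$ given $Y$ is $\mathcal N(\kappa Y,\nu I)$, where
\[
\kappa=Q/\sigma_N^2,\qquad \nu=Q(P+N)/\sigma_N^2 .
\]
For the actual law,
\begin{align}
\KL\big(P_Y\|\mathcal N(0,\sigma_N^2I)\big)&+\E\,\KL\big(P_{S|V,Y}\|\mathcal N(\kappa Y,\nu I)\big)\nonumber\\
&=h(V|Y)-h(V,S,Y)-\E\log p^*(S,Y)\nonumber\\
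&\le\frac n2\log\frac{D(N)}{\Dopt}\le\frac{n\eps}2 .\label{eq:stab}
\end{align}
The first inequality uses
\begin{align*}
h(V|Y)&\le\tfrac n2\log\big(2\pi eD(N)\big),\\
h(V,S,Y)&\ge h(S)+\tfrac n2\log\big(2\pi e(1-\rho^2)\big)+\tfrac n2\log(2\pi eN),\\
-\E\log p^*(S,Y)&\le h(S)+\tfrac n2\log\big(2\pi e(P+N)\big),
\end{align*}
the last of which follows from $\|Y-S\|^2\le P+N$.

Talagrand's inequality applied to the first term of \eqref{eq:stab} gives (a). Applied to the second term, it gives a coupling
\begin{equation}\label{eq:couple}
S=\kappa Y+\sqrt\nu\,G+\Xi,\qquad \|\Xi\|^2\le\nu\eps,
\end{equation}
in which $G$ is independent of $(V,Y)$. Since $\nu/\kappa^2=N_c-N$ and $\kappa\sigma_{N_c}=\sqrt Q$, this proves (b).

For (c), the vector $(U+Z_N)/\sqrt{\sigma_U^2+N}$ has the same joint law with $V$ as $T^{\tau_1}(U/\sigma_U)$. By \eqref{eq:couple},
\[
U+Z_N=Y-(1-\alpha)S=aY-(1-\alpha)\sqrt\nu\,G-(1-\alpha)\Xi,
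\]
where $a=1-(1-\alpha)\kappa=\sigma_U^2/(\alpha\sigma_N^2)$. Computing the variance of $Y-(1-\alpha)S$ under $p^*$ shows that $a^2\sigma_N^2+(1-\alpha)^2\nu=\sigma_U^2+N$. After normalization, the first two terms therefore form $T^sR_{\tau_0}$, where $q^s=a^2\sigma_N^2/(\sigma_U^2+N)\le1$. As $q^{\tau_0}=\alpha^2\sigma_N^2/\sigma_U^2$, we get $\tau_0+s=\tau_1$.
\end{IEEEproof}

\begin{lemma}\label{lem:far}
Let $\tau\ge1$, $s>0$ and $A\approx_VR_\tau$. Then $A'=T^sA$ satisfies
\[
\|\E[V|A']-\ell(\tau+s)A'\|\lesssim\sqrt\eps .
\]
In particular, $g(\tau)\lesssim\eps$ for every $\tau>1$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:stab}(b), $A\approx_VT^{\tau-1}(S/\sqrt Q)$. By (F2), the law of $(V,A')$ has relative entropy $\lesssim n\eps$ with respect to that of $(V,T^{\tau+s-1}(S/\sqrt Q))$. The latter consists of i.i.d.\ standard Gaussian pairs with correlation $\ell(\tau+s)$. Now apply (F1), conditioning on $A'$.
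\end{IEEEproof}

\subsection{A Resampling Inequality}
If the output were exactly Gaussian, a Hermite expansion would show that $g$ is log-convex. A relative entropy of order $n\eps$ gives no control over Hermite coefficients. We therefore replace the addition of noise by a chain that is exactly reversible for the actual output law. Let $\Gamma_s$ be the law of $(G,T^{2s}G)$, a Gaussian pair with correlation $q^s$.

\begin{lemma}\label{lem:chain}
Let $\tau\ge\tau_0$, $s\ge0$, $\eta>0$ and $m=2j+1\ge3$, and suppose that
\begin{equation}\label{eq:reach}
\bar\tau:=\tau+\eta+2j(s+\eta)>1 .
\end{equation}
Let $B$ be jointly distributed with $(V,R_\tau)$ so that $V\leftrightarrow B\leftrightarrow R_\tau$ is a Markov chain. Suppose that two copies $R,R'$ of $R_\tau$, drawn independently given $B$, satisfy $(R,R')\approx\Gamma_s$. Put $H=T^\eta R_\tau$, $r=q^{s+\eta}$ and
\[
f=\E[V|B]-\frac{\ell(\tau+\eta)}{r}\,\E[H|B].
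\]
Then
\begin{equation}\label{eq:chain}
g(\tau+\eta)\lesssim\eps+\eps^{1/m}\|f\|^{2-2/m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the chain.} Choose $\zeta\in(0,\eta)$ with $\bar\tau-\zeta\ge1$, and set $H_0=H$. For $i\ge1$, use fresh randomness as follows. Draw $B_i$ from $P_{B|H}(\cdot|H_{i-1})$, and draw $R^{(i)}$ from $P_{R_\tau|B}(\cdot|B_i)$. Then put
\[
H_i^-=T^{\eta-\zeta}R^{(i)},\qquad H_i=T^\zeta H_i^- .
\]
On square-integrable $\mathbb R^n$-valued functions, define $\Pi\phi=\E[\phi(H)|B]$. Its adjoint is $\Pi^*\psi=\E[\psi(B)|H]$. The sequence $(H_i)$ is a stationary reversible Markov chain, and its transition operator is the contraction $K=\Pi^*\Pi$.

\emph{Step 2: the chain imitates added noise.} The pair $(H_{i-1},B_i)$ has the law of $(H,B)$. Hence $(H_{i-1},H_i^-)$ has the law of $(T^\eta R,T^{\eta-\zeta}R')$. By (F2), its relative entropy with respect to $(G,T^{2s+2\eta-\zeta}G)$ is $\lesssim n\eps$. Since $V\leftrightarrow H_{i-1}\leftrightarrow H_i^-$ is a Markov chain, the coupling in (F1) gives
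\[
H_i^-\approx_VT^{2s+2\eta-\zeta}H_{i-1}.
\]
By induction, $H_j^-\approx_VR_{\bar\tau-\zeta}$. Write $\ell=\ell(\tau+\eta)$, so that $\ell(\bar\tau)=\ell r^j$. Lemma~\ref{lem:far} yields
\begin{equation}\label{eq:end}
\|\E[V|H_j]-\ell r^jH_j\|\lesssim\sqrt\eps .
\end{equation}

\emph{Step 3: removing the linear part.} Let $\iota$ be the identity function. The pair $(H_0,H_1)$ has the law of $(T^\eta R,T^\eta R')$, so (F2) and (F1) give $\|K\iota-r\iota\|\lesssim\sqrt\eps$. Because $K$ is a contraction, also $\|K^{j+1}\iota-r^{j+1}\iota\|\lesssim\sqrt\eps$.

Let $u=\Pi^*f$. Since $V\leftrightarrow B\leftrightarrow H$ is a Markov chain, $u=\E[V|H]-(\ell/r)K\iota$. Therefore
\begin{equation}\label{eq:gu}
g(\tau+\eta)\lesssim\|u\|^2+\eps .
\end{equation}
By reversibility and the Markov chain $V\leftrightarrow H_0\leftrightarrow H_j$,
\[
(K^ju)(H_j)=\E[u(H_0)|H_j]=\E[V|H_j]-(\ell/r)(K^{j+1}\iota)(H_j).
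\]
Together with \eqref{eq:end}, this gives $\|K^ju\|^2\lesssim\eps$.

\emph{Step 4: log-convexity.} The operator $M=\Pi\Pi^*$ is self-adjoint and nonnegative. We have $\|u\|^2=\langle f,Mf\rangle$ and $\|K^ju\|^2=\langle f,M^mf\rangle$. H\"older's inequality for the spectral measure of $f$ gives
\[
\langle f,Mf\rangle\le\langle f,M^mf\rangle^{1/m}\|f\|^{2-2/m}.
\]
Substituting into \eqref{eq:gu} proves \eqref{eq:chain}.
\end{IEEEproof}

\subsection{Outer Bound 1: Any Mismatch}
\begin{lemma}\label{lem:interp}
Let $\tau_0\le\tau'<\tau\le1$, and suppose $g(\tau')\lesssim\eps^{\omega'}$ with $0\le\omega'\le1$. Then $g(\tau)\lesssim\eps^\omega$ for every
\[
\omega<1-(1-\omega')\frac{1-\tau}{1-\tau'} .
\]
\end{lemma}
\begin{IEEEproof}
Fix an integer $L$, and put $\eta=(\tau-\tau')/L$ and $a_i=\tau'+i\eta$. For $0\le i<L$, let $m_i$ be the least odd integer exceeding $(1-a_i)/\eta$. Then $3\le m_i\le(1-a_i+2\eta)/\eta$.

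Apply Lemma~\ref{lem:chain} at level $a_i$ with $B=R_{a_i}$, $s=0$ and $m=m_i$. The hypothesis on $(R,R')$ holds by Lemma~\ref{lem:stab}(a), condition \eqref{eq:reach} reads $a_i+m_i\eta>1$, and $\|f\|^2=g(a_i)$. Starting from $\omega_0=\omega'$, we obtain $g(a_i)\lesssim\eps^{\omega_i}$, where
\[
1-\omega_{i+1}=(1-\omega_i)\Big(1-\frac1{m_i}\Big)\le(1-\omega_i)\,\frac{1-a_{i+1}+2\eta}{1-a_i+2\eta}.
\]
The product telescopes to $1-\omega_L\le(1-\omega')(1-\tau+2\eta)/(1-\tau'+2\eta)$. A large enough $L$, independent of $\eps$ and $n$, gives $\omega_L\ge\omega$.
\end{IEEEproof}

Since $g(\tau_0)\lesssim1$, we may start from $\tau'=\tau_0$ and $\omega'=0$. Thus
\begin{equation}\label{eq:ob1}
g(\tau)\lesssim\eps^\omega\qquad\text{for }\tau_0<\tau\le1\text{ and }\omega<\frac{\tau-\tau_0}{1-\tau_0}.
\end{equation}
This already establishes the cliff.

\subsection{Outer Bound 2: Mismatch Beyond $N_*$}
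To improve the exponent we resample through $U$. Suppose $m_*\ge3$, and let $s=1/m_*$. By \eqref{eq:mstar}, $q^{-s}\ge1+2N/\sigma_U^2$, so $s>\tau_1$.

Let $A=T^s(U/\sigma_U)$. By Lemma~\ref{lem:stab}(c), $A\approx_VR_s$. Gluing along $(V,A)$ gives a joint law of $(V,U,A,R_s)$ with $\|A-R_s\|\lesssim\sqrt\eps$, in which $(V,U,A)$ and $(V,R_s)$ keep their laws. Take $B=(V,U)$. The Markov condition of Lemma~\ref{lem:chain} is then automatic.

Draw $(A,R)$ and $(A',R')$ independently given $B$, so that $(R,R')\approx(A,A')$. The difference $A-A'$ is $\mathcal N(0,2(1-q^s)I)$ and is independent of $A+A'$, exactly as under $\Gamma_s$. The normalized sum $(A+A')/\sqrt{2+2q^s}$ has the law of $T^{s'}(U/\sigma_U)$, where
\[
q^{-s'}=\frac{1+q^{-s}}2\ge1+\frac N{\sigma_U^2}.
\]
Hence $s'\ge\tau_1$, and parts (c) and (a) of Lemma~\ref{lem:stab} give $T^{s'}(U/\sigma_U)\approx G$. It follows that $(R,R')\approx\Gamma_s$.

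Now apply Lemma~\ref{lem:chain} with $\tau=s$, $m=m_*$ and any $\eta>0$. Condition \eqref{eq:reach} reads $m_*(s+\eta)>1$, and $\|f\|\lesssim1$. Therefore
\[
g(1/m_*+\eta)\lesssim\eps^{1/m_*}.
\]
Start Lemma~\ref{lem:interp} from $\tau'=1/m_*+\eta$ and $\omega'=1/m_*$, and choose $\eta$ small. This gives
\begin{equation}\label{eq:ob2}
g(\tau)\lesssim\eps^\omega\qquad\text{for }1/m_*<\tau\le1\text{ and }\omega<\tau .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Let $\tau=\theta(N_a)$ and $\ell=\ell(\tau)$. Expanding the definition of $g$ gives
\[
1-D(N_a)=\|\E[V|R_\tau]\|^2=g(\tau)+2\ell\langle V,R_\tau\rangle-\ell^2\|R_\tau\|^2 .
\]
By Lemma~\ref{lem:stab}(a), $\|R_\tau\|^2=1+O(\sqrt\eps)$. By Lemma~\ref{lem:stab}(b),
\[
\langle V,R_\tau\rangle=q^{(\tau-1)/2}\langle V,R_1\rangle=\ell+O(\sqrt\eps).
\]
Hence $\Dlin(N_a)-D(N_a)=g(\tau)+O(|\rho|\sqrt\eps)$. Bound $g(\tau)$ by \eqref{eq:ob1} if $N_a\le N_*$, by \eqref{eq:ob2} if $N_*<N_a\le N_c$, and by Lemma~\ref{lem:far} if $N_a>N_c$.
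\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proposed Schemes}\label{sec:schemes}
From here on, $V,S,X$ and $Y_t$ denote single letters or short blocks. We use the following form of the hybrid coding theorem \cite{MLK}. The Appendix gives the proof for our alphabets and costs.

\begin{lemma}\label{lem:hybrid}
Let $(V,S)$ be a block of $d$ letters, and let $W$ be a random vector jointly distributed with it. Let $X$ be a function of $(W,V,S)$ with power at most $P$ per letter, and suppose $I(W;V,S)<I(W;Y_N)$. Fix square-integrable estimators $\hat v(W,Y_N)$ and $\hat v_a(Y_{N_a})$ of $V$. Then for every $\delta>0$ there is an encoder of power at most $P$ whose distortions $D(N)$ and $D(N_a)$ exceed the respective per-letter mean squared errors of these estimators by at most $\delta$.
\end{lemma}

\subsection{Gaussian Scheme}\label{sec:gscheme}
We take the digital DPC scheme of \cite{HN} and change its analog part to a multiple of
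\[
V_\perp=\frac{V-\rho S/\sqrt Q}{\sqrt{1-\rho^2}} .
\]
For $\rho>0$ this puts a negative weight on $S$, which the parameter range in \cite{HN} excludes. For $x^2<P$, let $P_d=P-x^2$ and $X=xV_\perp+X_d$, where $X_d\sim\mathcal N(0,P_d)$ is independent of $(V,S)$. Let $W=(W_1,W_2)$, where
\[
W_1=X_d+\frac{P_d}{P_d+N}(xV_\perp+S)
\]
and $W_2$ is $V$ plus independent Gaussian noise. Costa's identity \cite{Costa} gives $I(W_1;Y_N)-I(W_1;V,S)=\frac12\log(1+P_d/N)$. By the chain rule,
\[
I(W;Y_N)-I(W;V,S)=\frac12\log\Big(1+\frac{P_d}N\Big)-\frac12\log\frac{\var(V|W_1,Y_N)}{\var(V|W,Y_N)} .
\]
We choose the noise in $W_2$ to make this difference positive and arbitrarily small. Also $\var(V|W_1,Y_N)\le\var(V|Y_N)$ and
\[
\var(V|Y_t)=1-\frac{a(x)^2}{\sigma_t^2},\qquad a(x)=\rho\sqrt Q+x\sqrt{1-\rho^2}.
\]
Lemma~\ref{lem:hybrid} thus gives, up to an arbitrarily small excess,
\begin{align}
D(N)&\le\Big(1-\frac{a(x)^2}{\sigma_N^2}\Big)\frac{N}{P+N-x^2}
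=\Dopt\left[1+\frac{Q(x-x_0)^2}{\sigma_N^2(P+N-x^2)}\right],\\
D(N_a)&\le1-\frac{a(x)^2}{\sigma_{N_a}^2}.
\end{align}
Since $a(x_0)=\rho\sigma_N^2/\sqrt Q$, the choice $x=x_0$ gives the pair $(\Dopt,\Dlin(N_a))$. So \eqref{eq:Dopt} is tight under \eqref{eq:A}.

Now take $x=x_0\pm c\sqrt\eps$, with the sign of $\rho$ and a small $c$. The code is $\eps$-optimal, and $a(x)^2$ grows by at least a constant times $|\rho|\sqrt\eps+\eps$. This proves the lower bounds in Theorem~\ref{thm:gauss}.

\subsection{Polynomial Scheme}
We now prove Theorem~\ref{thm:inner}. The idea is to correlate the source with a polynomial of degree $k$ in Costa's auxiliary $U$. The only rate penalty comes from the part of the polynomial that is predictable from $(V,S)$, and this part has energy $q_\rho^k$. The part that is predictable from $Y_{N_a}$ has energy $q^{k\theta(N_a)}$, which is exponentially larger when $\overline\theta<1$.

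\emph{Base distribution}: Let $D_0=(1+\eps/2)\Dopt$ and $b^2=1-\rho^2/q-D_0$. As $\eps\to0$, $b^2$ tends to $(1-\rho^2)(\alpha-x_0^2/P)>0$. Let $X,S,J,E$ be independent zero-mean Gaussians with variances $P,Q,b^2,D_0$. Set
\[
U=X+\alpha S,\qquad V=\beta U+J+E,\qquad \beta=\frac{\rho}{\alpha\sqrt Q},\qquad W=(U,J).
\]
Then $(V,S)$ has the required law, $X$ is a function of $(W,S)$, and the estimate $\beta U+J$ has error $D_0$. We have $I(W;Y_N)=I(U;Y_N)$ and $I(W;V,S)=I(U;S)+\frac12\log((1-\rho^2)/D_0)$. Costa's identity therefore gives
\begin{equation}\label{eq:slack}
I(W;Y_N)-I(W;V,S)=\tfrac12\log(1+\eps/2).
\end{equation}
Moreover $\var(U|V,S)=P-x_0^2=(1-q_\rho)\sigma_U^2$.

Write $\theta=\theta(N_a)$, $\ell=\ell(\theta)$ and $R=Y_{N_a}/\sigma_{N_a}$. Then $R$ is standard Gaussian. Its correlation coefficient is $q^{\theta/2}$ with $U$ and $\ell$ with $V$.

Let $k=\lceil\log\eps/\log q_\rho\rceil$, which is at least $3$ for small $\eps$. Take $d=k^2+1$ independent letters with this law, and call their joint density $p_0$. One letter gets the index $0$, and the others form a $k\times k$ array. A subscript $0$ on $\E$, $h$ or $I$ refers to $p_0$.

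\emph{The polynomial}: For signs $c_{j_1\dots j_k}\in\{\pm1\}$, let
\[
F(u)=k^{-k/2}\sum_{j_1,\dots,j_k=1}^kc_{j_1\dots j_k}\,u_{1j_1}u_{2j_2}\cdots u_{kj_k}.
\]
For a standard Gaussian array, $\E F^2=1$. If the signs are independent and uniform, the mean of $F(u)^4$ over the signs is at most $3\prod_i\big(\frac1k\sum_ju_{ij}^2\big)^2$. The Gaussian mean of this bound is $3(1+2/k)^k<25$. Fix signs for which $\E F^4\le25$. H\"older's inequality gives
\begin{equation}\label{eq:L1}
\E|F|\ge(\E F^2)^{3/2}(\E F^4)^{-1/2}\ge1/5 .
\end{equation}

\emph{Test channel}: Let $\chi=\sgn F(U/\sigma_U)$, evaluated on the array, and put
\[
\psi=\chi\sgn J_0,\qquad \bar\psi=\E_0[\psi|V,S].
\]
We use the joint density
\begin{equation}\label{eq:tilt}
p=p_0\Big(1+\frac{\psi-\bar\psi}4\Big).
\end{equation}
The factor is at least $1/2$, and its conditional mean given $(V,S)$ is $1$. So $p$ is a density with the correct $(V,S)$ marginal. The channel noise remains independent of the other variables.

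By independence of the letters, $\bar\psi=\bar\chi\,\E_0[\sgn J_0|V_0,S_0]$, where $\bar\chi=\E_0[\chi|V,S]$ depends only on the array. The function $\sgn F$ is odd in each of the $k$ rows, so its Hermite expansion contains only degrees $k$ and higher. Conditioning on $(V,S)$ multiplies the energy at degree $i$ by $q_\rho^i$, and keeps different degrees orthogonal. Therefore
\begin{equation}\label{eq:leak}
\E_0\bar\psi^2\le\E_0\bar\chi^2\le q_\rho^k\le\eps .
\end{equation}

\emph{Second moments}: Negating every variable in one row, including the channel noise, preserves $p_0$ and negates $\psi-\bar\psi$. A function that is invariant under one such operation has the same mean under $p$ as under $p_0$. Since $k\ge3$, this covers all monomials of degree at most two. It also covers $F(R)^2$.

Under $p$, therefore, the power is still $P$, the estimate $\beta U+J$ has error $D_0$, the estimate $\ell R$ has error $\Dlin(N_a)$, and $\E F(R)^2=1$.

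\emph{Decodability}: Let $p_1=p_0(1+\psi/4)$. Bounding relative entropy by the chi-squared divergence and using \eqref{eq:leak},
\[
\KL(p\|p_1)\le\E_0\frac{(\bar\psi/4)^2}{1+\psi/4}\le\frac\eps{12}.
\]
Because $\psi$ is a function of $W$, the law of $(V,S)$ given $W$ is the same under $p_1$ as under $p_0$. The logarithm of this conditional density is quadratic, so its mean is the same under $p$ and $p_0$. By the chain rule for relative entropy,
\[
h(V,S|W)\ge h_0(V,S|W)-\eps/12 .
\]
Under $p_0$, the variable $\sgn J_0$ has mean zero and is independent of $(U,Y_N)$. So $Y_N$ has the same Gaussian law under $p_1$ as under $p_0$. Its second moments are unchanged under $p$, and data processing gives
\[
h(Y_N)\ge h_0(Y_N)-\eps/12 .
\]
Finally, $h(Y_N|W)\le h_0(Y_N|W)$, since Gaussian laws maximize conditional entropy for given second moments. Combining these bounds with \eqref{eq:slack}, we find that under $p$
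\[
I(W;Y_N)-I(W;V,S)\ge\frac d2\log\Big(1+\frac\eps2\Big)-\frac\eps6>0 .
\]
Thus Lemma~\ref{lem:hybrid} applies and yields $\eps$-optimal encoders.

\emph{Estimation on the noisier channel}: The receiver makes no attempt to decode $W$. It estimates $V_0$ by $\ell R_0+\lambda F(R)$, and every other letter $V_{ij}$ by $\ell R_{ij}$. Let $\xi=V_0-\ell R_0$, and choose $\lambda=\E[\xi F(R)]$, computed under $p$. The error per letter is then $\Dlin(N_a)-\lambda^2/d$.

Under $p_0$ the letter $0$ is independent of the array, so $\E_0[\xi F(R)]=0$. Multilinearity gives $\E_0[F(R)|U]=q^{k\theta/2}F(U/\sigma_U)$. Also $\xi-J_0$ is independent of $J_0$. Hence
\[
\E_0[\psi\,\xi F(R)]=\E_0|J_0|\cdot q^{k\theta/2}\,\E|F| .
\]
By the factorization of $\bar\psi$, the Cauchy--Schwarz inequality and \eqref{eq:leak},
\[
|\E_0[\bar\psi\,\xi F(R)]|\le\E_0|\xi|\cdot|\E_0[\bar\chi F(R)]|\le q_\rho^{k/2}.
\]
With \eqref{eq:L1} and \eqref{eq:tilt}, this yields
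\[
4\lambda\ge\frac b5\sqrt{\frac2\pi}\;q^{k\theta/2}-q_\rho^{k/2}.
\]
The hypothesis $\overline\theta<1$ says that $q^\theta>q_\rho$. For small $\eps$ it follows that $\lambda^2\ge c\,q^{k\theta}\ge c\,q^\theta\eps^{\overline\theta}$. Since $d=O(\log^2(1/\eps))$, Theorem~\ref{thm:inner} is proved. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with Gaussian Schemes}\label{sec:compare}
\subsection{Performance of Gaussian Schemes}
A \emph{Gaussian scheme} has a finite time-sharing variable. For each of its values, it specifies a zero-mean jointly Gaussian tuple $(V,S,X,W_a,W_d)$. Here $V,S,X$ are single letters and $(V,S)$ has the source law. The auxiliaries are vectors of any dimension: $W_a$ is decoded at both noise levels, and $W_d$ only at the design level. Write $W=(W_a,W_d)$. On average over the time sharing we require $\E X^2\le P$ and the superposition conditions
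\begin{align}
I(W_a;V,S)&\le I(W_a;Y_{N_a}),\label{eq:g1}\\
I(W;V,S)&\le I(W_a;Y_{N_a})+I(W_d;Y_N|W_a).\label{eq:g2}
\end{align}
The two distortions are the averages of $\var(V|W,Y_N)$ and $\var(V|W_a,Y_{N_a})$. We define $\Delta_G(\eps)$ as $\Dlin(N_a)$ minus the infimum of the second distortion, over schemes whose first distortion is at most $(1+\eps)\Dopt$. The schemes of \cite{HN} and of Section~\ref{sec:gscheme} have this form with $W_a$ empty.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:gauss}]
Write $Y=Y_N$, $\mathcal C(p)=\frac12\log(1+p/N)$ and
\[
\delta=I(W_a;Y)-I(W_a;Y_{N_a})\ge0 .
\]
We first work with averages over the time sharing. Condition \eqref{eq:g2} gives
\[
I(V,S;W,Y)\le I(W;Y)-\delta+I(V,S;Y|W)\le I(S;Y)+I(X;Y|S)-\delta .
\]
On the other hand,
\begin{align*}
I(V,S;W,Y)&\ge h(V|S)-h(V|W,Y)+I(S;V,Y)\\
&\ge\mathcal C(P)-\eps/2+I(S;Y)+I(S;V|Y).
\end{align*}
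For a time-sharing value that uses power $p$, define
\[
z=\delta+I(S;V|Y)+\big[\mathcal C(P)+\mathcal C'(P)(p-P)-\mathcal C(p)\big]+\big[\mathcal C(p)-\mathcal C(\var(X|S))\big].
\]
All four terms are nonnegative. Since $I(X;Y|S)=\mathcal C(\var(X|S))$, the two bounds above show that the average of $z$ is at most $\eps/2$. We claim that, for each time-sharing value,
\begin{align}
I(W_a;Y_{N_a})&\lesssim z,\label{eq:c1}\\
\Dlin(N_a)-\var(V|W_a,Y_{N_a})&\lesssim|\rho|\sqrt z+z+I(W_a;V).\label{eq:c2}
\end{align}
Averaging these, and using \eqref{eq:g1} and Jensen's inequality, proves the bound.

Fix a small constant $z_0>0$. If $z\ge z_0$, then \eqref{eq:c2} is trivial. The third term of $z$ gives $p\lesssim1+z$, so \eqref{eq:c1} follows from $I(W_a;Y_{N_a})\le\mathcal C(2p+2Q)$.

Now let $z<z_0$. The last two terms of $z$ give $p=P+O(\sqrt z)$ and $\E[XS]=O(\sqrt z)$. The second term gives $\cov(V,S|Y)=O(\sqrt z)$. Consequently
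\[
\var Y=\sigma_N^2+O(\sqrt z),\qquad \E[VY]=\rho\sigma_N^2/\sqrt Q+O(\sqrt z),
\]
and so
\begin{equation}\label{eq:glin}
\var(V|Y_{N_a})=\Dlin(N_a)+O(|\rho|\sqrt z+z).
\end{equation}
Let $\mu=\var(\E[Y|W_a])/\var Y$ and $\gamma=\var Y/\var Y_{N_a}$. The ratio $\gamma$ is bounded away from $1$, and
\[
\delta=\frac12\log\frac{1-\gamma\mu}{1-\mu}\ge\frac12\log\big(1+(1-\gamma)\mu\big).
\]
Hence $\mu\lesssim z$, which proves \eqref{eq:c1}.

Let $a$ be the coefficient of $Y_{N_a}$ in $\E[V|W_a,Y_{N_a}]$, and note that $|a|\le N_a^{-1/2}$. Since $\var(\E[V|W_a])\le2I(W_a;V)$,
\begin{align*}
\var(V|W_a,Y_{N_a})&=\var(V-aY_{N_a})-\var\big(\E[V-aY_{N_a}|W_a]\big)\\
&\ge\var(V|Y_{N_a})-O\big(z+I(W_a;V)\big).
\end{align*}
With \eqref{eq:glin}, this proves \eqref{eq:c2}.
\end{IEEEproof}

\subsection{Numerical Results}
Take $P=10$ and $Q=N=1$, a setting used in \cite{HN}. Then $1/q=13.1$, $m_*=15$, $N_*\approx2.05$ and $N_c=133$. Condition \eqref{eq:A} holds for $|\rho|\le0.276$.

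For $\rho=0$, the exponent of $\Delta(\eps)$ is determined whenever the SNR falls more than about $3.1$~dB below its design value of $10$~dB. Some values follow; a smaller exponent means a larger gain.
\begin{center}
\begin{tabular}{l|cccc}
Actual noise variance $N_a$ & $4$ & $10$ & $100$ & $\ge133$\\ \hline
Optimal exponent & $0.121$ & $0.252$ & $0.899$ & $1$\\
Exponent of Gaussian schemes & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}

For $\rho=0.1$, the limiting distortion of every optimal sequence of codes jumps from $0.09$ to $0.88$ as the noise variance passes $1$. At $N_a=10$, the exponent lies between $\underline\theta\approx0.25$ and $\overline\theta\approx0.39$, while Gaussian schemes have exponent $0.5$.

\begin{remark}
These comparisons concern the limit $\eps\to0$. The constants in the polynomial scheme have not been optimized, and we make no claim about the size of its advantage at moderate $\eps$.
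\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
Under the correlation condition \eqref{eq:A}, all asymptotically optimal codes share one distortion curve below their design SNR, namely that of a linear estimator. Whatever graceful degradation they show comes from the correlation between source and interference.

For independent interference, giving up a fraction $\eps$ at the design SNR buys a gain of $\eps^{\min\{\theta(N_a),1\}+o(1)}$ when $N_a>N_*$. Gaussian schemes have the right order of gain for $N_a>N_c$ and are strictly suboptimal for $N<N_a<N_c$.

The exact exponent is not determined here in two ranges. One is $\rho=0$ with $N<N_a\le N_*$ and $N_a<N_c$. The other is $\rho\ne0$ with $\underline\theta<1/2$. The distortion region away from this corner is also not determined.

\appendix[Proof of Lemma~\ref{lem:hybrid}]
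Choose a rate $r$ strictly between $I(W;V,S)$ and $I(W;Y_N)$. Draw $\lceil e^{Lr}\rceil$ codewords, each consisting of $L$ independent copies of $W$. Given $L$ source blocks, the likelihood encoder \cite{SCP} selects a codeword with probability proportional to the likelihood of $(V,S)$ under $P_{V,S|W}$. It then forms $X$ block by block.

Compare this with an ideal system in which the index is uniform and $(V,S)$ is generated from the codeword through $P_{V,S|W}$. Since $r>I(W;V,S)$, the soft covering lemma for general alphabets \cite{Cuff} shows that the total variation distance between the two systems tends to zero on average over codebooks. In the ideal system, averaged over codebooks, the blocks are i.i.d.\ with the prescribed law. Since $r<I(W;Y_N)$, the codeword can be recovered from $Y_N$ with vanishing error probability.

By the law of large numbers, the empirical power and the two empirical squared errors converge in probability to their prescribed values. This then also holds in the actual system, and along a suitable deterministic sequence of codebooks.

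Let the encoder send zero whenever its empirical power exceeds $P+\delta'$. Let each decoder output zero whenever the empirical power of its estimate exceeds a large fixed constant. These changes occur with vanishing probability and make the empirical squared errors uniformly integrable, so the expected errors converge too. Finally, append idle channel uses, making up a fraction $O(\delta')$ of the block, to bring the power down to $P$. This raises each distortion by $O(\delta')$. Taking $\delta'$ small and $L$ large completes the proof.

\end{document}
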